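# Lipschitz and semismooth implicit functions for underdetermined tame equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the existence of regular implicit functions when solutions are not locally unique. Consider a solution mapping between Euclidean spaces whose graph is closed and definable in an o-minimal structure, for instance semialgebraic. We prove that it locally admits a Lipschitz family of implicit functions, one through each solution, if and only if it has the Aubin property and its values are uniformly linearly contractible. The family can then be chosen definable, and hence semismooth. In particular, a definable Lipschitz equation whose Clarke Jacobian is surjective with respect to the unknown has a Lipschitz and semismooth implicit function. We also give a variant for certain composite equations with finitely many components on normed spaces.

**Key words.** Semismoothness, implicit function theorems, Lipschitz selections, Clarke's generalized Jacobian, Aubin property, o-minimal structures

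**AMS subject classifications.** 47J07, 49J52, 49J53, 54C65, 03C64

## 1 Introduction

We ask when a nonsmooth equation $F(x,y)=0$ with more unknowns than equations can be solved by a Lipschitz and semismooth function $y=g(x)$.

For square systems, Clarke's theorem [Cla76] yields a Lipschitz implicit function, and this function inherits semismoothness from $F$, cf. [Sun01, Gow04]. Kruse [Kru18] separated existence from inheritance. He showed in normed spaces that a *given* calm implicit function is semismooth, even if it is not unique, provided that $F$ is semismooth with uniformly invertible partial differentials. Related results for inclusions are in [GO24]. If the partial differentials are only surjective, inheritance fails even for linear $F$, because any function with values in the kernel can be added to $g$. A good implicit function then has to be constructed.

The natural hypothesis is that all matrices in Clarke's generalized Jacobian are surjective. Under this condition Pourciau [Pou77] proved an open mapping theorem. Arutyunov, Izmailov and Zhukovskiy [AIZ20] settled a long-standing question by showing that a *continuous* right inverse exists. In the smooth case one obtains more by restricting the unknown to a suitable linear subspace, but for generalized Jacobians there may be no such subspace, cf. [BF21].

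Selection theory does not close this gap. Michael's theorem [Mic56] turns local connectivity properties of the values into continuous selections. Its definable relatives, for convex values [AT19] and for Lipschitz cells [CP16], also give continuity. Lipschitz selections are available for convex values through the Steiner point [AF09, Chapter 9], and definable Lipschitz selections for affine values [PR23]. Solution sets of nonsmooth equations are rarely convex.

Our main result, Theorem 2, is a Lipschitz counterpart of Michael's theorem for definable problems. Let $S:\mathbb R^k\rightrightarrows\mathbb R^n$ have a closed definable graph. Near a point of the graph we look for a Lipschitz mapping $G$ with

$$G(x,y)\in S(x)\quad\text{for all }(x,y),\qquad G(x,y)=y\quad\text{if }y\in S(x). \tag{1}$$

Then $G(\cdot,y_0)$ is an implicit function through any nearby solution $(x_0,y_0)$. Two conditions are easily seen to be necessary. The mapping $S$ must have the Aubin property, and small balls in $S(x)$ must be contractible inside balls of proportional radius. We prove that these conditions are also sufficient, and that $G$ can be chosen definable and semismooth.

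It follows that every definable Lipschitz mapping with surjective generalized Jacobian has a local right inverse that is Lipschitz and semismooth (Corollary 1). To the best of our knowledge this is new even for semialgebraic mappings. Corollary 2 combines it with Kruse's theorem to treat composite equations whose inner mapping acts on normed spaces, has finitely many components and is smooth in the unknown.

The difficulty is that the usual iterations for solving $F(x,y)=0$ take infinitely many steps, each of which may multiply the Lipschitz constant. We replace them by finitely many steps. The distance to a definable set satisfies the semismoothness estimate at all but a bounded number of scales. This implies that, away from finitely many Lipschitz graphs, one unknown is redundant and can be frozen. Near the graphs, a single radial contraction crosses an arbitrarily long range of scales. The idea of counting exceptional scales is familiar from quantitative stratification [CN13].

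Section 2 establishes the uniform semismoothness estimates and their geometric consequence. Section 3 constructs the implicit functions, and Section 4 discusses the limits of the results.

Throughout, $|\cdot|$ is the Euclidean norm and $\overline B_r(y)$ is a closed ball. We write $\partial^{\mathrm{Cl}}F$ for Clarke's generalized Jacobian. For a generalized derivative $\partial F$, the set $\pi_Y\partial F(w)$ consists of all $B$ such that $(A,B)\in\partial F(w)$ for some $A$. An *octave* is an interval $[t,2t]$ with $t>0$. An *$\eta$-net* of a set is a finite subset that comes within distance $\eta$ of each of its points.

## 2 Uniform semismoothness of distance functions

This section contains three lemmas on arbitrary compact definable sets. None of them requires a regularity assumption.

### 2.1 Semismoothness and definability

**Definition 1** (Semismoothness). A continuous mapping $g$ between open subsets of normed spaces is *semismooth at $x$ in the sense of Ulbrich* [Ulb11], with respect to a multifunction $\partial g$ whose values are nonempty sets of bounded linear operators, iff
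$$\sup_{M\in\partial g(x+h)}\|g(x+h)-g(x)-Mh\|=o(\|h\|)\qquad\text{as }h\to0.$$
In finite dimensions, *semismooth* without qualification means that $g$ is locally Lipschitz, directionally differentiable, and has this property at every point for $\partial g=\partial^{\mathrm{Cl}}g$, cf. [QS93].

We fix an o-minimal structure on the real field. Its sets, and the mappings whose graphs belong to it, are called *definable*. The semialgebraic sets and the globally subanalytic sets are examples. Anything described by a first-order formula in definable objects is definable. We use the following facts, the first three of which can be found in [vdD98].

- **(F1)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded. In a definable family of real functions of one variable, each domain splits into a bounded number of points and open intervals, on each of which the function is $C^1$ and monotone.
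- **(F2)** A definable multifunction with nonempty values has a definable selection.
- **(F3)** A definable set is a finite union of definable $C^1$ submanifolds. Its dimension does not increase under definable mappings or under taking the closure. A compact definable set is homeomorphic to a finite simplicial complex of the same dimension.
- **(F4)** (Kurdyka and Parusiński [KP06]) There is $M=M(l)$ such that every definable subset of $\mathbb R^l$ is a finite union of definable sets, in each of which any two points $w,w'$ are joined by an arc of length at most $M|w-w'|$.
- **(F5)** (Bolte, Daniilidis and Lewis [BDL09]) Locally Lipschitz definable mappings are semismooth.

**Standing assumption.** *Up to and including Lemma 6, $W$ is a Euclidean space, $\Sigma\subset W$ is nonempty, compact and definable, and $d:=\operatorname{dist}(\cdot,\Sigma)$. Given a subspace $Y\subset W$, we set $X:=Y^\perp$ and write $w=w_X+w_Y$.*

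The function $d$ is definable and $1$-Lipschitz.

### 2.2 Exceptional scales

The radius on which a semismoothness estimate holds is not uniform in the base point. The number of scales at which it fails, however, is uniformly bounded. The proof is a quantitative form of the curve argument in [BDL09].

**Lemma 1.** *For every $\varepsilon>0$ there is $N$ such that, for every $w\in W$, the set*
$$I(w):=\big\{|h|:\ d\text{ is differentiable at }w+h,\ \ |d(w+h)-d(w)-\langle\nabla d(w+h),h\rangle|>\varepsilon|h|\big\}$$
*is covered by $N$ octaves.*

*Proof.* By (F2) we can choose, definably in $w$ and $r\in I(w)$, a unit vector $u(r)$ such that $h=ru(r)$ is as in the definition of $I(w)$. Set
$$\phi(r):=\frac{d(w+ru(r))-d(w)}{r}\in[-1,1].$$
By (F1), $I(w)$ splits into a bounded number of points and open intervals such that $\phi$ and all coordinates of $u$ are $C^1$ and monotone on each interval. On such an interval $(a,b)$, differentiation of $r\phi(r)$ gives
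$$\phi-\langle\nabla d,u\rangle=r\big(\langle\nabla d,u'\rangle-\phi'\big),$$
where $\nabla d$ is evaluated at $w+ru(r)$. Hence $\varepsilon/r\le|u'|+|\phi'|$. Integrating and using monotonicity, we obtain $\varepsilon\log(b/a)\le2(1+\dim W)$. □

The next lemma locates the scales at which a ray can leave a conical neighborhood of $\Sigma$. It is essential that these scales are Lipschitz functions of the vertex.

**Lemma 2.** *For every $\varepsilon>0$ there are finitely many definable Lipschitz functions $b_i:W\to[0,\infty)$ with the following property. If $p\in W$, $|u|=1$, $0<s<r$, and*
$$d(p+ru)\le2\varepsilon r,\qquad d(p+su)>3\varepsilon s,$$
*then $s\le b_i(p)\le r$ for some $i$.*

*Proof.* Let $\eta:=\varepsilon/5$ and fix an $\eta$-net of the unit sphere. We construct finitely many functions for each point $u_0$ of the net. On $W\times(0,\infty)$ define
$$\theta(p,r):=\frac{d(p+ru_0)}{r},\qquad A:=\{\theta\le11\eta\},\qquad B:=\{\theta\ge14\eta\},$$
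and the partial order
$$(p,r)\preceq(p',r')\iff|p-p'|\le\eta(r'-r).$$
A *chain* is a sequence $z_1\preceq\dots\preceq z_l$ whose members lie alternately in $A$ and $B$, starting in either set.

The length of chains is bounded. Indeed, if $z_j=(p_j,r_j)$, then $|p_j-p_1|\le\eta r_j$, so $|\theta(p_1,r_j)-\theta(z_j)|\le\eta$. The nondecreasing numbers $r_j$ therefore lie alternately inside and outside the set $\{r:\theta(p_1,r)\le12\eta\}$, and (F1) applies.

Let $H(z)$ be the greatest length of a chain with $z\preceq z_1$, and let $H(z):=0$ if there is none. The function $H$ is definable, bounded, and nonincreasing with respect to $\preceq$. For $1\le i\le\max H$ set
$$b_i(p):=\sup\big(\{0\}\cup\{r>0:H(p,r)\ge i\}\big).$$
Monotonicity of $H$ gives $b_i(p')\ge b_i(p)-|p-p'|/\eta$. Thus $b_i$ is either Lipschitz or identically $+\infty$. We discard the infinite ones.

Now let $p,u,s,r$ be as in the statement and choose $u_0$ with $|u-u_0|\le\eta$. Then $(p,r)\in A$ and $(p,s)\in B$. A longest chain above $(p,r)$ starts in $A$, since otherwise we could prepend $(p,r)$. Prepending $(p,s)$ to it shows that $i:=H(p,s)>H(p,r)$. For this $i$ we have $s\le b_i(p)\le r$. □

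### 2.3 Almost invariant directions

Fix $\gamma\in(0,1)$. For a unit vector $e$, let $\rho_e(w)$ be the distance from $w$ to the set
$$\{v\in W:\ d\text{ is differentiable at }v,\ |\langle\nabla d(v),e\rangle|>\gamma\}.$$
By the theorems of Rademacher and Fubini,

$$|d(v+te)-d(v)|\le\gamma|t|\qquad\text{if }|v-w|<\rho_e(w)\text{ and }|v+te-w|<\rho_e(w). \tag{2}$$

The set above is nonempty because $d(te)/t\to1$ as $t\to\infty$. Hence $\rho_e$ is finite, definable and $1$-Lipschitz. For $\sigma:X\to Y$ we write
$$r_\sigma(w):=|w_Y-\sigma(w_X)|.$$
The following lemma says that, near $\Sigma$ and away from finitely many Lipschitz graphs, $d$ is almost constant in some direction of $Y$.

**Lemma 3.** *Let $Y\ne\{0\}$ be a subspace of $W$ and let $\gamma\in(0,1)$. There are a finite set $E\subset Y$ of unit vectors, definable Lipschitz mappings $\sigma_1,\dots,\sigma_J:X\to Y$, and $C>0$ such that, with $\rho:=\max_{e\in E}\rho_e$,*
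$$\min_j r_{\sigma_j}(w)\le C\big(\rho(w)+d(w)\big)\qquad\text{for all }w\in W. \tag{3}$$

*Proof.* Let $\eta:=\gamma/7$ and let $E$ be an $\eta$-net of the unit sphere of $Y$. Take $I(w)$ and $N$ from Lemma 1 with $\varepsilon=\eta$. Call a set $L\subset\Sigma$ *steep* if $|(w-w')_X|\le\eta|w-w'|$ for all $w,w'\in L$.

**Step 1):** *If $L$ is steep and $w\in L$, then the set*
$$\{|w-w'|:\ w'\in L,\ \rho(w')<\eta|w-w'|\}$$
*is covered by $3N$ octaves.*

Let $w'\in L$ and $t:=|w-w'|>0$, and suppose that $[t/2,2t]\cap I(w)=\emptyset$. By steepness there is $e\in E$ with $|w'-w-te|\le3\eta t$. Let $d$ be differentiable at a point $v$ with $|v-w'|\le\eta t$, and put $h:=v-w$. Then $|h|\in[t/2,2t]$, $d(w)=0$ and $d(v)\le\eta t$. Therefore
$$|\langle\nabla d(v),h\rangle|\le d(v)+\eta|h|\le3\eta t.$$
Since $|h-te|\le4\eta t$, we get $|\langle\nabla d(v),e\rangle|\le7\eta=\gamma$. Thus $\rho(w')\ge\eta t$. The values of $t$ that we excluded are covered by $3N$ octaves.

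**Step 2):** *There is $M$ such that for every steep set $L$ there are $p_1,\dots,p_M\in\Sigma$ with*
$$\min_i|w-p_i|\le\rho(w)/\eta\qquad\text{for all }w\in L. \tag{4}$$

Choose $K$ such that every subset of $W$ of finite diameter $D$ is a union of $K$ sets of diameter at most $D/5$, and set $M:=K^{3N}$. Call a finite set $P\subset L$ *separated* if $\rho(w')<\eta|w-w'|$ for all distinct $w,w'\in P$.

A separated set has at most $M$ points. Otherwise the pigeonhole principle gives sets $P=P_0\supset\dots\supset P_{3N}$, each with at least two points, whose diameters satisfy $D_{i+1}\le D_i/5$. Fix $w\in P_{3N}$. Each $P_i$ contains a point whose distance from $w$ lies in $[D_i/2,D_i]$. No two of these $3N+1$ distances lie in one octave, which contradicts Step 1).

Given a finite subset of $L$, go through it in order of nondecreasing $\rho$. Keep a point $w$ if its distance from each previously kept point exceeds $\rho(w)/\eta$. The kept points form a separated set, and they satisfy (4) on the finite subset. For each $w$, the inequality in (4) defines a closed subset of the compact space $\Sigma^M$. The finite intersection property now gives (4) on all of $L$.

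**Step 3):** *For every definable $Z\subset\Sigma$ there are finitely many definable Lipschitz mappings $\sigma_j:X\to Y$ and $C>0$ with $\min_jr_{\sigma_j}\le C\rho$ on $Z$.*

We use induction on $l:=\dim Z$. For finite $Z$, constant mappings suffice. The assertion is stable under finite unions, so we may decompose $Z$.

Split $Z$ into $C^1$ manifolds. Split these into definable parts on which the tangent space is close to a fixed subspace, and apply (F4) to each part. By integrating along the arcs from (F4), we reduce to the case that a subspace $T$ with $\dim T\le l$ satisfies
$$\operatorname{dist}(h,T)\le\tfrac\eta4|h|\qquad\text{for all }h\in Z-Z.$$

Suppose first that $|v_X|\ge\frac\eta2|v|$ for all $v\in T$. Then for $h\in Z-Z$ we have
$$|h_X|\ge\tfrac\eta2\cdot\tfrac34|h|-\tfrac\eta4|h|=\tfrac\eta8|h|.$$
So $Z$ is the graph of a definable Lipschitz mapping on a subset of $X$. McShane's infimum formula, applied to each coordinate, extends it to a definable Lipschitz mapping $\sigma:X\to Y$, and $r_\sigma=0$ on $Z$.

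Otherwise $T$ contains a unit vector $\nu$ with $|\nu_X|<\eta/2$. Let $\pi$ be the orthogonal projection onto $T':=T\cap\nu^\perp$. If $h\in Z-Z$ and $\pi h=0$, then the projection of $h$ onto $T$ is parallel to $\nu$, so $|h_X|\le\frac\eta2|h|+\frac\eta4|h|$. Hence every set $Z\cap\pi^{-1}(a)$ is steep.

By (F2), the points $p_i(a)$ provided by Step 2) can be chosen definably in $a\in T'$. The set $Z':=\bigcup_ip_i(T')\subset\Sigma$ has dimension less than $l$, so the induction hypothesis gives mappings $\sigma_j$ for $Z'$. Every $w\in Z$ lies within distance $\rho(w)/\eta$ of a point of $Z'$. Since $\rho$ and the $r_{\sigma_j}$ are Lipschitz, the same mappings work for $Z$ with a larger constant.

Finally, take $Z=\Sigma$ and compare an arbitrary $w\in W$ with a nearest point of $\Sigma$. This yields (3). □

## 3 Existence of implicit functions

We first show that a Lipschitz mapping that halves the distance to $\Sigma$ can be improved to one that lands on $\Sigma$. We then obtain halving mappings from topological and from differential assumptions.

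### 3.1 Existence through corrections

**Definition 2** (Corrections and gauges). Let $Y\subset W$ be a subspace.

(a) A *$Y$-correction* is a definable Lipschitz mapping $Q:W\to W$ such that $Q(w)-w\in Y$ for all $w$ and $Q(w)=w$ for all $w\in\Sigma$.

(b) A *gauge* is a Lipschitz function $\lambda:W\to[0,\infty)$. A statement about $w$ holds *$\lambda$-near $\Sigma$* iff there is $c>0$ such that it holds whenever $d(w)\le c\lambda(w)$.

Compositions of $Y$-corrections are $Y$-corrections.

**Lemma 4.** *Let $Q$ be a $Y$-correction with Lipschitz constant $L$. Then $d(Q(w))\le Ld(w)$ and $|Q(w)-w|\le(L+1)d(w)$ for all $w$. Moreover, for every gauge $\lambda$ and every $\delta>0$ we have $d(Q(w))\le\delta\lambda(Q(w))$ $\lambda$-near $\Sigma$.*

*Proof.* The first two estimates follow by comparing $w$ with a nearest point of $\Sigma$. If $d(w)\le c\lambda(w)$ with $c$ small, they give $\lambda(Q(w))\ge\lambda(w)/2$, and hence $d(Q(w))\le2Lc\,\lambda(Q(w))$. □

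**Remark.** Consequently, if a statement holds at $w$ $\lambda$-near $\Sigma$, then it also holds at $Q(w)$ $\lambda$-near $\Sigma$. We use this without further comment for finite compositions of corrections.

The next lemma moves points into the region where Lemma 3 provides an almost invariant direction.

**Lemma 5.** *Let $\lambda$ be a gauge and let $\Phi$ be a $Y$-correction with $d(\Phi(w))\le\frac12d(w)$ $\lambda$-near $\Sigma$. Let $\sigma_1,\dots,\sigma_J:X\to Y$ be definable and Lipschitz. Then for every $\delta>0$ there is a $Y$-correction $Q$ such that*
$$d(Q(w))\le\delta\min_jr_{\sigma_j}(Q(w))\qquad\lambda\text{-near }\Sigma.$$

*Proof.* **Step 1):** We treat a single mapping $\sigma$. Write $p(w):=w_X+\sigma(w_X)$ and $r(w):=r_\sigma(w)=|w-p(w)|$. Choose $\kappa\ge1$ with $|\Phi(w)-w|\le\kappa d(w)$ on $W$. For every fixed $j$, the $j$-th iterate of $\Phi$ satisfies
$$d(\Phi^j(w))\le2^{-j}d(w),\qquad|\Phi^j(w)-w|\le2\kappa d(w)\qquad\lambda\text{-near }\Sigma. \tag{5}$$

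Let $\varepsilon:=1/(12\kappa)$ and take $b_1,\dots,b_N$ from Lemma 2. Arrange the numbers $\max\{b_i(p(w)),d(p(w))\}$ in decreasing order as $\beta_1(w)\ge\dots\ge\beta_N(w)$. Set $\beta_0:=+\infty$ and $\beta_{N+1}(w):=d(p(w))$. For $i\ge1$ the functions $\beta_i$ are definable and Lipschitz. Like $p$, they depend only on $w_X$, so $Y$-corrections do not change them.

We show by induction on $i=0,\dots,N+1$ that for every $\delta>0$ there is a $Y$-correction $Q$ with
$$d(Q(w))\le\delta\max\{r(Q(w)),\beta_i(w)\}\qquad\lambda\text{-near }\Sigma. \tag{6}$$
For $i=0$ take the identity. Suppose that $Q_0$ satisfies (6) for some $i\le N$ with $\delta=\varepsilon$. Define
$$s(w):=\min\Big\{r(w),\ \max\{\beta_{i+1}(w),\,2r(w)-d(w)/\varepsilon\}\Big\},$$
$$T(w):=p(w)+\frac{s(w)}{r(w)}\big(w-p(w)\big),$$
with $T(w):=w$ if $r(w)=0$. The function $s$ is Lipschitz with $0\le s\le r$, and $(s,h)\mapsto sh/|h|$ is Lipschitz on $\{0\le s\le|h|\}$. Hence $T$ is Lipschitz. Since $s=r$ on $\Sigma$, it is a $Y$-correction. Also $r(T(w))=s(w)$.

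We claim that $d(w)\le\varepsilon\max\{r(w),\beta_i(w)\}$ implies
$$d(T(w))\le3\varepsilon\,r(T(w))\qquad\text{or}\qquad d(T(w))\le2\beta_{i+1}(w). \tag{7}$$
We omit the argument $w$ and distinguish three cases.

- If $d\le\varepsilon r$, then $T(w)=w$ and the first alternative holds.
- If $s\le\beta_{i+1}$, then $d(T(w))\le d(p)+s\le2\beta_{i+1}$.
- Let $d>\varepsilon r$ and $s>\beta_{i+1}$. Then $r<\beta_i$ and $s=2r-d/\varepsilon\in(0,r)$, so $d<2\varepsilon r$. The interval $[s,r]$ lies strictly between $\beta_{i+1}$ and $\beta_i$. Since $\beta_{i+1}\ge d(p)$, it contains none of the numbers $b_1(p),\dots,b_N(p)$. Lemma 2 with $u=(w-p)/r$ gives the first alternative.

Now put $Q:=\Phi^j\circ T\circ Q_0$ and $v:=T(Q_0(w))$. The following estimates hold $\lambda$-near $\Sigma$. In the first alternative of (7), the estimates (5) give $|Q(w)-v|\le6\kappa\varepsilon r(v)=r(v)/2$. Thus $r(Q(w))\ge r(v)/2$ and $d(Q(w))\le2^{-j}r(Q(w))$. In the second alternative, $d(Q(w))\le2^{1-j}\beta_{i+1}(w)$. Choosing $j$ with $2^{1-j}\le\delta$ proves (6) for $i+1$.

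Since $\beta_{N+1}(w)\le r(Q(w))+d(Q(w))$, the case $i=N+1$ with $\delta\le\frac12$ yields $d(Q(w))\le2\delta r(Q(w))$. This proves the lemma for $J=1$.

**Step 2):** We use induction on $J$. Let $Q'$ satisfy the assertion for $\sigma_2,\dots,\sigma_J$ and $\delta$. By Lemma 4 for the gauge $r_{\sigma_1}$, there is $\delta_1>0$ such that $d(v)\le\delta_1r_{\sigma_1}(v)$ implies $d(Q'(v))\le\delta r_{\sigma_1}(Q'(v))$. Take $Q_1$ from Step 1) for $\sigma_1$ and $\delta_1$. Then $Q:=Q'\circ Q_1$ is as required. □

**Theorem 1** (From halving to solving). *Let $Y\subset W$ be a subspace and let $\lambda$ be a gauge. Suppose that a $Y$-correction $\Phi$ satisfies $d(\Phi(w))\le\frac12d(w)$ $\lambda$-near $\Sigma$. Then there is a $Y$-correction $R$ with $R(w)\in\Sigma$ $\lambda$-near $\Sigma$.*

*Proof.* We use induction on $\dim Y$, for all gauges simultaneously. If $Y=\{0\}$, then $\Phi$ is the identity. The hypothesis then says that $d(w)=0$ $\lambda$-near $\Sigma$, so we can take $R=\Phi$.

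Let $\dim Y\ge1$. Choose $\kappa\ge1$ with $|\Phi(w)-w|\le\kappa d(w)$ and apply Lemma 3 with $\gamma:=1/(4\kappa)$. For $e\in E$, the mapping
$$\Phi_e(w):=\Phi(w)-\langle\Phi(w)-w,e\rangle e$$
is a $(Y\cap e^\perp)$-correction. Both $\Phi(w)$ and $\Phi_e(w)$ lie within distance $\kappa d(w)$ of $w$. With $\lambda_e:=\min\{\lambda,\rho_e\}$, estimate (2) therefore gives
$$d(\Phi_e(w))\le\tfrac12d(w)+\gamma\kappa\,d(w)=\tfrac34d(w)\qquad\lambda_e\text{-near }\Sigma.$$
Hence $\Phi_e^3$ halves $d$ $\lambda_e$-near $\Sigma$. The induction hypothesis provides a $(Y\cap e^\perp)$-correction $R_e$ with $R_e(w)\in\Sigma$ $\lambda_e$-near $\Sigma$.

Let $R^*$ be the composition of all $R_e$, $e\in E$, in any order. By Lemma 4, and because corrections fix $\Sigma$, we have $R^*(w)\in\Sigma$ $\lambda_e$-near $\Sigma$ for each $e$. Since $E$ is finite, there is $c>0$ with
$$R^*(v)\in\Sigma\qquad\text{whenever }d(v)\le c\min\{\lambda(v),\rho(v)\}. \tag{8}$$

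Apply Lemma 5 to the mappings $\sigma_j$ from Lemma 3, and put $v:=Q(w)$. By (3) and Lemma 4,
$$d(v)\le\delta C\big(\rho(v)+d(v)\big)\qquad\text{and}\qquad d(v)\le c\lambda(v)$$
hold for $w$ $\lambda$-near $\Sigma$. If we choose $\delta$ with $2\delta C\le\min\{1,c\}$, then (8) applies to $v$. Thus $R:=R^*\circ Q$ is as required. □

### 3.2 Existence through contractibility

Theorem 1 needs a halving mapping that is definable and Lipschitz in all variables. The next lemma produces one from retractions that are merely continuous on each slice. It applies the classical extension over skeleta to a compact space of rescaled distance functions.

**Lemma 6.** *Let $Y\subset W$ be a subspace, let $U$ be a neighborhood of $\bar w\in\Sigma$, and let $\kappa\ge1$. Suppose that $P:U\to\Sigma$ satisfies, for all $w\in U$,*

- *$P(w)-w\in Y$ and $|P(w)-w|\le\kappa d(w)$;*
- *the restriction of $P$ to $U\cap(w+Y)$ is continuous.*

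*Then there is a $Y$-correction $\Phi$ with $d(\Phi(w))\le\frac12d(w)$ in a neighborhood of $\bar w$.*

*Proof.* Let $l:=\dim W$ and define
$$K_0:=\kappa,\qquad K_i:=K_{i-1}+\kappa(1+K_{i-1}),$$
$$\varepsilon_0:=5\tau,\qquad\varepsilon_i:=\kappa(\varepsilon_{i-1}+5\tau)+5\tau,$$
where $\tau>0$ is so small that $\varepsilon_l\le\frac14$. Let $D_i:=Y\cap\overline B_{K_i}(0)$. Choose an open ball $U_0$ around $\bar w$ with $w+d(w)D_l\subset U$ for all $w\in U_0$. We may assume that $U_0\not\subset\Sigma$.

For $w\notin\Sigma$ and $u\in Y$ put
$$f_w(u):=\frac{d(w+d(w)u)}{d(w)}.$$
This function is $1$-Lipschitz with $f_w(0)=1$. For $w\in U_0\setminus\Sigma$, the mapping $P_w(u):=\big(P(w+d(w)u)-w\big)/d(w)$ is continuous from $D_l$ to $Y$, and
$$f_w(P_w(u))=0,\qquad|P_w(u)-u|\le\kappa f_w(u). \tag{9}$$

Take a $\tau$-net $u_1,\dots,u_M$ of $D_l$ and set $\Pi(w):=(f_w(u_j))_{j=1}^M$. We give $\mathbb R^M$ the maximum norm, so that $\|\Pi(w)\|\le1+K_l$. The closure $\mathcal K$ of $\Pi(U_0\setminus\Sigma)$ is compact and definable. By (F3) its dimension is at most $l$, however large $M$ is. Triangulate $\mathcal K$ with simplices of diameter at most $\tau$.

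Say that $w\in U_0\setminus\Sigma$ *represents* $z\in\mathcal K$ if $\|\Pi(w)-z\|\le\tau$. Every $z\in\mathcal K$ has a representative. For each simplex $\Delta$, fix a representative $w_\Delta$ of one of its points. If $w$ represents any point of $\Delta$, then $\|\Pi(w)-\Pi(w_\Delta)\|\le3\tau$, and therefore
$$|f_w-f_{w_\Delta}|\le5\tau\quad\text{on }D_l. \tag{10}$$

We construct a continuous mapping $\psi:\mathcal K\to Y$ such that, on the $i$-skeleton,
$$\psi(z)\in D_i\qquad\text{and}\qquad f_w(\psi(z))\le\varepsilon_i\ \text{ for all representatives }w\text{ of }z. \tag{11}$$
At a vertex $\Delta$ take the value $P_{w_\Delta}(0)$. Next let $\Delta$ be an $i$-simplex on whose boundary $\psi$ is already defined. By (10), $f_{w_\Delta}\circ\psi\le\varepsilon_{i-1}+5\tau$ on $\partial\Delta$. On a collar of $\partial\Delta$, use the linear homotopy from $\psi$ to $P_{w_\Delta}\circ\psi$. Fill the remaining cell with $P_{w_\Delta}\circ\tilde\psi$, where $\tilde\psi$ is a continuous extension of $\psi|_{\partial\Delta}$ with values in $D_{i-1}$. By (9), all new values lie in $D_i$ and within distance $\kappa(\varepsilon_{i-1}+5\tau)$ of a zero of $f_{w_\Delta}$. Now (10) gives (11).

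Choose a polynomial mapping $q:\mathbb R^M\to Y$ with $|q-\psi|\le\frac14$ on $\mathcal K$. Define $\Phi(w):=w$ on $\Sigma$ and
$$\Phi(w):=w+d(w)\,q(\Pi(w))\qquad\text{for }w\notin\Sigma.$$
For $w\in U_0\setminus\Sigma$ we obtain $d(\Phi(w))/d(w)=f_w(q(\Pi(w)))\le\frac12$.

The mapping $\Phi$ is definable. It is Lipschitz because the components $d(w+d(w)u_j)$ of $d(w)\Pi(w)$ are Lipschitz, and $(t,a)\mapsto t\,q(a/t)$ has a bounded derivative on the convex cone $\{t>0,\ \|a\|\le(1+K_l)t\}$. □

**Definition 3.** Let $S:\mathbb R^k\rightrightarrows\mathbb R^n$ and $\bar w=(\bar x,\bar y)\in\operatorname{gph}S$.

(a) $S$ has the *Aubin property at $\bar w$* iff there is $\ell>0$ such that $\operatorname{dist}(y',S(x))\le\ell|x-x'|$ for all $x$ near $\bar x$ and all $(x',y')\in\operatorname{gph}S$ near $\bar w$.

(b) The values of $S$ are *uniformly linearly contractible at $\bar w$* iff there are $\Lambda\ge1$ and $r_0>0$ such that the inclusion
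$$S(x)\cap\overline B_r(y)\hookrightarrow S(x)\cap\overline B_{\Lambda r}(y)$$
is homotopic to a constant for all $(x,y)\in\operatorname{gph}S$ near $\bar w$ and all $r\in(0,r_0]$.

We can now prove the main result.

**Theorem 2** (Lipschitz families of implicit functions). *Let $S:\mathbb R^k\rightrightarrows\mathbb R^n$ have a closed definable graph and let $\bar w=(\bar x,\bar y)\in\operatorname{gph}S$. The following statements are equivalent.*

*(a) There is a definable, Lipschitz and semismooth mapping $G$ that satisfies (1) in a neighborhood of $\bar w$.*

*(b) There is a Lipschitz mapping $G$ that satisfies (1) in a neighborhood of $\bar w$.*

*(c) $S$ has the Aubin property at $\bar w$, and its values are uniformly linearly contractible at $\bar w$.*

*(d) There are $\kappa>0$ and a mapping $P$, defined near $\bar w$ and continuous in $y$ for each fixed $x$, such that*
$$P(x,y)\in S(x)\qquad\text{and}\qquad|P(x,y)-y|\le\kappa\operatorname{dist}((x,y),\operatorname{gph}S).$$

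*Proof.* The implication (a) ⇒ (b) is trivial.

(b) ⇒ (c): Let $L\ge1$ be a Lipschitz constant of $G$. For $y'\in S(x')$, the point $G(x,y')\in S(x)$ lies within distance $L|x-x'|$ of $y'$. The homotopy $(y',t)\mapsto G(x,(1-t)y'+ty)$ gives Definition 3(b) with $\Lambda=L$.

(c) ⇒ (d): We apply the Aubin property to a point of the graph nearest to $(x,y)$. This gives, near $\bar w$,
$$\operatorname{dist}(y,S(x))\le(1+\ell)\operatorname{dist}((x,y),\operatorname{gph}S). \tag{12}$$
Let $\tau>0$ be small, fix $x$ with $|x-\bar x|\le\tau$, and put $a:=\operatorname{dist}(\cdot,S(x))$. Take a locally finite triangulation of the open set $\mathbb R^n\setminus S(x)$ whose simplices satisfy $\operatorname{diam}\Delta\le a_\Delta:=\min_\Delta a$. Then $a_\Delta\le a\le2a_\Delta$ on $\Delta$. Keep only the simplices that meet $\overline B_\tau(\bar y)$, together with their faces.

We define $P=P(x,\cdot)$ on the $i$-skeleton so that $|P(y)-y|\le C_ia(y)$. Vertices are sent to nearest points of $S(x)$, so $C_0=1$. If $\Delta$ is an $i$-simplex with a vertex $v$, then
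$$P(\partial\Delta)\subset S(x)\cap\overline B_r(P(v)),\qquad r:=(4C_{i-1}+1)a_\Delta.$$
By contractibility, $P$ extends continuously to $\Delta$ with values in $S(x)\cap\overline B_{\Lambda r}(P(v))$. We can thus take $C_i:=\Lambda(4C_{i-1}+1)+3$.

By (12), all radii $r$ and all distances $|P(v)-\bar y|$ that occur are at most a constant times $\tau$, with a constant independent of $x$. So Definition 3(b) is applicable for small $\tau$. Finally set $P(y):=y$ on $S(x)$. The bound $|P(y)-y|\le C_na(y)$ gives continuity at these points, and together with (12) it gives (d).

(d) ⇒ (a): Let $W:=\mathbb R^k\times\mathbb R^n$ and $Y:=\{0\}\times\mathbb R^n$. Let $\Sigma$ be the intersection of $\operatorname{gph}S$ with a closed ball around $\bar w$. Near $\bar w$, the distances to $\Sigma$ and to $\operatorname{gph}S$ agree, and $(x,y)\mapsto(x,P(x,y))$ satisfies the assumptions of Lemma 6. We obtain a $Y$-correction that halves $d$ on some ball $\overline B_r(\bar w)$.

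Apply Theorem 1 with $\lambda(w):=\max\{0,r-|w-\bar w|\}$. Each set $\{d\le c\lambda\}$ is a neighborhood of $\bar w$. Hence the second component $G$ of $R$ satisfies (1) near $\bar w$. It is definable and Lipschitz, and it is semismooth by (F5). □

**Remark.** 1) If the values of $S$ are convex, then (a) is equivalent to the Aubin property alone.

2) For $k=0$, the theorem says that a closed definable set is locally a Lipschitz retract if and only if it is linearly contractible in the sense of Definition 3(b).

3) Let $g_0$ be Lipschitz and semismooth with $g_0(\bar x)=\bar y$. Then $x\mapsto G(x,g_0(x))$ is a Lipschitz and semismooth selection of $S$ near $\bar x$. It agrees with $g_0$ wherever $g_0(x)\in S(x)$.

**Example 1.** The following cases mark the limits of Theorem 2.

- The linear rate matters. For $k=0$, the cusp $\{y_1^3=y_2^2\}$ is homeomorphic to a line. But any path in it between the points $(t^2,\pm t^3)$ passes through the origin, so (b) fails there.
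- Definability matters. For $k=0$, the von Koch curve has bounded turning and thus satisfies (c). It contains no nonconstant Lipschitz path, so (b) fails.
- The theorem characterizes families as in (1), not single implicit functions. The mapping $S(x)=\{y\in\mathbb R^2:|y_1|-|y_2|=x\}$ has the Lipschitz selection $(\max\{x,0\},\max\{-x,0\})$. Yet (c) fails at the origin, because for $x>0$ the points $(\pm x,0)$ lie in different components of $S(x)$.

### 3.3 Existence through surjectivity

We now verify condition (d) for constraint systems. For a closed convex set $K$, let $N_K$ denote its normal cone mapping.

**Corollary 1** (Underdetermined implicit function theorem). *Let $F$ map a ball around $\bar w=(\bar x,\bar y)\in\mathbb R^k\times\mathbb R^n$ into $\mathbb R^m$, and let $K\subset\mathbb R^m$ be closed and convex with $F(\bar w)\in K$. Suppose that*

- *$F$ is Lipschitz, and $F$ and $K$ are definable;*
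- *$B^T\zeta\ne0$ for all $B\in\pi_Y\partial^{\mathrm{Cl}}F(\bar w)$ and all $\zeta\in N_K(F(\bar w))\setminus\{0\}$.*

*Then statement (a) of Theorem 2 holds for $S(x):=\{y:F(x,y)\in K\}$. In particular, near $\bar x$ there is a definable, Lipschitz and semismooth mapping $g$ with $g(\bar x)=\bar y$ and $F(x,g(x))\in K$.*

For $K=\{0\}$, the second assumption says that every $B\in\pi_Y\partial^{\mathrm{Cl}}F(\bar w)$ is surjective. The choice $F(x,y)=f(y)-x$ gives the right inverse announced in the introduction.

*Proof.* After restricting $F$ to a closed ball, the graph of $S$ is closed and definable. We verify (d) by a pseudo-gradient flow, as in [Cha81].

Let $\varphi:=\operatorname{dist}(F(\cdot),K)$. Outside $K$, the function $\operatorname{dist}(\cdot,K)$ is $C^1$, and its gradient is a unit normal $\zeta$ to $K$ at the nearest point. Where $\varphi(w)>0$, every element of the partial generalized gradient $\partial_y^{\mathrm{Cl}}\varphi(w)$ therefore has the form $B^T\zeta$ with $B\in\pi_Y\partial^{\mathrm{Cl}}F(w)$, cf. [Cla90, Proposition 2.3.16 and Theorem 2.6.6]. The graphs of $\partial^{\mathrm{Cl}}F$ and $N_K$ are closed. By compactness there are $c,\tau>0$ such that all these elements have norm at least $2c$ when $|x-\bar x|<\tau$ and $|y-\bar y|<\tau$.

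Fix such an $x$ and let $O:=\{y:|y-\bar y|<\tau,\ \varphi(x,y)>0\}$. Separation, upper semicontinuity and a partition of unity give a smooth vector field $v$ on $O$ with
$$|v(y)|\le1\qquad\text{and}\qquad\langle\xi,v(y)\rangle\le-c\quad\text{for all }\xi\in\partial_y^{\mathrm{Cl}}\varphi(x,y).$$
Along its flow $\Theta_t$, the function $\varphi(x,\cdot)$ decreases at rate at least $c$. The trajectory starting at $y$ thus has lifetime at most $\varphi(x,y)/c$ and converges to a point $P(x,y)\in\partial O$. For $(x,y)$ close to $\bar w$ it cannot reach the sphere of radius $\tau$, so $P(x,y)\in S(x)$. Put $P(x,y):=y$ if $\varphi(x,y)=0$. With $L$ a Lipschitz constant of $F$, we have
$$|P(x,y)-y|\le\varphi(x,y)/c\le(L/c)\operatorname{dist}((x,y),\operatorname{gph}S).$$

This estimate shows that $P(x,\cdot)$ is continuous at points of $S(x)$. Let $y\in O$ and let $t$ be less than the lifetime of $y$. Then $\Theta_t$ is continuous near $y$, and $|P(x,y')-\Theta_t(y')|\le\varphi(x,\Theta_t(y'))/c$ for $y'$ near $y$. Letting first $y'\to y$ and then $t$ tend to the lifetime proves continuity at $y$.

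Hence (d) holds. Theorem 2 provides $G$, and we set $g:=G(\cdot,\bar y)$. □

The next example shows that definability does not restore the reduction to a linear subspace.

**Example 2.** Let $\mathcal A=\operatorname{co}\{B_0,\dots,B_k\}$, $k\ge2$, be any polytope of surjective matrices. Let $\chi$ be piecewise linear with $\chi=1$ on $[0,1]$, $\chi(2^j)=1-j/J$ for $0\le j\le J$, and $\chi=0$ on $[2^J,\infty]$. Then $|t\chi'(t)|\le2/J$. Put $t_i(x):=\max\{0,\,x_i-\max_{j\ne i}|x_j|\}$ and
$$F(x,y):=B_0y+\sum_{i:\,t_i(x)>0}\chi\big(|y|/t_i(x)\big)(B_i-B_0)y.$$
The sum has at most one term, and $F$ is semialgebraic and Lipschitz. The set $\pi_Y\partial^{\mathrm{Cl}}F(0)$ contains $\mathcal A$ and lies within distance $O(1/J)$ of it. For large $J$ it thus consists of surjective matrices. Every compact convex set of surjective matrices lies in such a polytope. The obstruction of [BF21] therefore also occurs under the assumptions of Corollary 1.

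In applications the nonsmooth part of an equation is often semialgebraic while the problem data are not. To cover this case we use the following special case of [Kru18, Corollary 1]:

*Let $\Psi(x,h)$ act between normed spaces and be semismooth in the sense of Ulbrich on an open set. Suppose that all operators in $\pi_Y\partial\Psi$ are invertible with uniformly bounded inverses. Then every Lipschitz solution $x\mapsto h(x)$ of $\Psi(x,h)=0$ on an open set is semismooth in the sense of Ulbrich.*

**Corollary 2** (Composite equations on normed spaces). *Let $X,Y$ be normed spaces and let $N_W$ be an open neighborhood of $\bar w=(\bar x,\bar y)\in X\times Y$. Let $\Gamma:N_W\to\mathbb R^l$ and $H:\mathbb R^l\to\mathbb R^m$ satisfy $H(\Gamma(\bar w))=0$. Suppose that*

- *$H$ is definable and locally Lipschitz;*
- *$\Gamma$ is Lipschitz and Fréchet differentiable with respect to $y$, and $\Gamma_y$ is continuous at $\bar w$;*
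- *$M\Gamma_y(\bar w)$ is surjective for every $M\in\partial^{\mathrm{Cl}}H(\Gamma(\bar w))$.*

*Then near $\bar x$ there is a Lipschitz mapping $g$ with $g(\bar x)=\bar y$ and $H(\Gamma(x,g(x)))=0$.*

*Suppose in addition that $\Gamma$ is semismooth on $N_W$ in the sense of Ulbrich, with $\pi_Y\partial\Gamma(w)=\{\Gamma_y(w)\}$ for all $w$. Then $g$ can also be taken semismooth in that sense at every point near $\bar x$.*

*Proof.* Let $T:=\Gamma_y(\bar w)$ and $\bar v:=\Gamma(\bar w)$. Choose a finite-dimensional subspace $Y_0\subset Y$ with $TY_0=TY$. The generalized Jacobian of $(v,h)\mapsto H(v+Th)$ at $(\bar v,0)\in\mathbb R^l\times Y_0$ consists of the operators $(M,MT|_{Y_0})$ with $M\in\partial^{\mathrm{Cl}}H(\bar v)$. Corollary 1 therefore gives a semismooth mapping $g_0$ from a ball around $\bar v$ to $Y_0$, with Lipschitz constant $L>0$, such that
$$g_0(\bar v)=0\qquad\text{and}\qquad H(v+Tg_0(v))=0.$$

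Set $V(x,h):=\Gamma(x,\bar y+h)-Th$. Near $(\bar x,0)$ we have $\|V_h\|\le1/(2L)$. For $x$ near $\bar x$, the mapping $h\mapsto g_0(V(x,h))$ is thus a $\frac12$-contraction of a small closed ball of $Y_0$ into itself. Its fixed point $h(x)$ is Lipschitz in $x$, and $h(\bar x)=0$. With $g(x):=\bar y+h(x)$ and $v:=V(x,h(x))$, we obtain $\Gamma(x,g(x))=v+Tg_0(v)$. This proves the first assertion.

For the second, let $\Psi(x,h):=h-g_0(V(x,h))$. Since $V$ is Lipschitz and $\partial^{\mathrm{Cl}}g_0$ is bounded, the chain rule shows that $\Psi$ is semismooth in the sense of Ulbrich. Its partial differentials with respect to $h$ have the form $I-MV_h$ with $\|M\|\le L$, so their inverses have norm at most $2$. The result quoted above now applies. □

**Remark.** The metric projections onto the nonnegative orthant, the second-order cone and the semidefinite cone are semialgebraic and Lipschitz. The natural residuals of complementarity conditions over these cones are therefore admissible choices for $H$.

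## 4 Conclusion

For definable problems in finite dimensions, the Aubin property and uniform linear contractibility are exactly what is needed for a Lipschitz family of implicit functions. Semismoothness then requires no further assumption. In particular, for definable Lipschitz equations, surjectivity of the generalized Jacobian can replace invertibility in the existence and semismoothness parts of the implicit function theorem.

The results have three limitations. The Lipschitz constant produced by the proof depends on the finiteness bounds of Section 2, and we do not estimate it in terms of the modulus of the Aubin property. Beyond the composite setting of Corollary 2, we make no claim for mappings that are not definable. Finally, the induction in Theorem 1 removes one unknown at a time, so infinitely many coupled equations would need a different argument.
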